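# Keywords are not Pointers: The Exact Memory Threshold for RNNs with Keyword Search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a Recurrent Neural Network (RNN) gains from *keyword search*, a tool that finds a literal string of any length in the context. Wen, Dang and Lyu showed that RNNs with logarithmic memory solve every polynomial-time problem given regular-expression search, yet cannot return the $i$-th input token (the Index problem) given single-token lookup. We prove that keyword search lies between the two, at a sharp threshold. On the hardest distribution of binary inputs of length $n$, the best accuracy of an $M$-bit RNN on Index is
$$\frac12+\min\Big\{\frac12,\ \frac{M^2}{n\log_2 n}\Big\}+o(1).$$
Keyword search thus raises the length an RNN can retrieve from, from about $M$ to $(1+o(1))M^2/\log_2 M$. Below this length, RNNs solve every polynomial-time problem with vanishing error. We also determine, up to logarithmic factors, how many searches are needed. Once the memory exceeds the threshold by a polylogarithmic factor, retrieving a random position of a worst-case input takes $\tilde\Theta(n/M)$ searches.

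## 1 Introduction

RNNs compress their context into a state of bounded size. This makes inference cheap and limits what they can recall. Wen et al. (2024) proved that even with Chain-of-Thought (CoT), an RNN needs $\Omega(n)$ bits of memory to return the $i$-th of $n$ tokens, a task that constant-size Transformers solve. The length an RNN can retrieve from is therefore linear in its state size.

Their work also offers a remedy, In-context Retrieval-Augmented Generation (In-context RAG), in which the RNN searches its own context. The outcome depends on the search primitive. With regular expressions, $O(\log n)$ bits suffice for all polynomial-time problems. With an oracle for associative recall, which looks up a one-token key, the same memory does not suffice for Index.

The most familiar form of search falls between these two: type a literal string, as long as one likes, and find where it occurs. Neither result applies to it. The regular expression for Index contains a counter that skips a prescribed number of tokens, so it addresses the context by position. The counterexample for associative recall places padding between the informative tokens, and a longer key simply spans the padding. This leads us to ask:

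*How much memory does an RNN need to match Transformers if it can search its context only by literal content?*

**Our Contributions.** Let $q$ be the alphabet size, let logarithms be in base 2, and put
$$M^*=\sqrt{\tfrac12\, n\log n\,\log q}.$$

1. **Keyword search closes the gap exactly at memory $M^*$.** (Section 4)
   - With $\beta M^*$ bits, the optimal accuracy on Index is $\frac1q+(1-\frac1q)\min\{1,\beta^2\}+o(1)$. The lower bound allows unlimited CoT and keywords of unlimited length.
   - For every $\beta>1$, RNNs with $\beta M^*$ bits solve all polynomial-time problems with polynomial CoT and error at most $1/n$.
   - Some error is unavoidable, since an RNN that is never wrong still needs linear memory.
2. **Above the threshold, memory and searches trade off inversely.** (Section 5)
   - For $M\ge C\sqrt n\log^2 n$, a random position of any binary input can be retrieved with $O(n\log^5 n/M)$ searches, however repetitive the input is.
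   - This is optimal up to logarithmic factors.

**Implications.** An RNN must generate each keyword from its state. Its memory therefore limits both how many places in the context it can label, about $M/\log M$, and how long a passage it can ask for, about $M/\log q$ tokens. The retrievable length is the product of the two. Any larger gain requires a tool with some additional feature, such as addressing by position.

## 2 Related Works

**Retrieval Limits of RNNs.** Memory lower bounds for copying and recall were proved by Jelassi et al. (2024) and Wen et al. (2024). Kozachinskiy et al. (2026) study Index across architectures. The result closest to ours is Proposition 5.1 of Wen et al., which rules out logarithmic memory with one-token keys. We allow keys of every length at once, which includes an oracle for their $c$-gram retrieval problem for every $c$.

**Recurrent Models with Tools.** Malach et al. (2025) and Zubić et al. (2026) show that a read/write tape makes a finite-state model universal. The latter also show that a finite-state tool can be absorbed into the state. A tape provides a movable pointer, which keyword search lacks. Empirical work studies `grep` as the retrieval tool of language agents (Sen et al., 2026; Yang et al., 2026). Our results concern its literal queries.

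**Reconstruction from Substrings.** Skiena and Sundaram (1995) reconstruct a string with $O(qn)$ substring queries, and Fici et al. (2021) reduce this number for compressible strings. These algorithms keep the growing string in memory and have no first pass over it. It is classical that segments between long repeats can be exchanged without changing the short substrings (Ukkonen, 1992), and codes for reconstruction are designed to exclude such ambiguity (Marcovich and Yaakobi, 2021). Our hard inputs use this exchange, with a repeat that the RNN is unable to generate.

**Fingerprints and Succinct Data Structures.** Our constructions use the fingerprints of Karp and Rabin (1987). Sampled fingerprints also give time–space tradeoffs when the text can be read by position (Bille et al., 2014), an ability that we have to build. Our lower bound on searches reduces to computing prefix parities from bit probes and a small index. Tradeoffs of this kind are known for rank queries (Golynski, 2007), and we prove the version we need.

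## 3 Preliminaries

**Strings.** The alphabet $\Sigma$ has size $q$, where $2\le q\le n$. Positions start at 0, and $x[a,b)=x_a\cdots x_{b-1}$. An integer $\pi\ge1$ is a *period* of $U$ if $U_t=U_{t+\pi}$ whenever both exist. The distance between two occurrences of $U$ in any string is a period of $U$. All statements are for sufficiently large $n$.

**Definition 3.1 (Index).** The input is $\texttt{<s>}\,x\,\langle i\rangle$, where $x\in\Sigma^n$ and $\langle i\rangle\notin\Sigma$ is a token naming a position. The answer is $x_i$.

**Recurrent Neural Networks.** We use the general RNNs of Wen et al. with greedy decoding. An *$M$-bit RNN* has at most $2^M$ states, an initial state, a transition function applied to every token, and an output function that maps a state to the next token. All of these may depend on $n$. After reading the input, it generates tokens until it produces a designated answer token. It may use a constant number of special tokens outside $\Sigma$. A position embedding of logarithmic precision can be absorbed into the state with $O(\log n)$ extra bits, which affects none of our bounds.

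A *seeded* RNN has a random initial state, independent of the input. The seed counts toward its memory. For any input distribution, fixing the best seed gives an ordinary RNN that is at least as accurate. Our upper bounds therefore give ordinary RNNs for every distribution, and our lower bounds also cover seeded RNNs.

**Definition 3.2 (Keyword search).** A search is a run of consecutively generated tokens
$$\texttt{<StartSearch>}\ P\ \texttt{<EndSearch>},$$
where the *pattern* $P$ is nonempty and contains neither delimiter. The tool finds the first occurrence of $P$ in the searchable text and returns the next token, or an end marker if there is none. If $P$ does not occur, it returns FAILED. The RNN reads the result and continues.

The searchable text consists of the input and the CoT. As in Malach et al. (2025), earlier tool calls and their results are left out. Our lower bounds also hold when they are included.

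## 4 Can Keyword Search Close the Representation Gap?

In this section, $\beta>0$ is a constant, $M=\lfloor\beta M^*\rfloor$, and
$$A(\beta)=\frac1q+\Big(1-\frac1q\Big)\min\{1,\beta^2\}.$$
We first show that RNNs approach accuracy $A(\beta)$, and then that they cannot exceed it.

### 4.1 Keyword Search Nearly Squares the Retrievable Length

**Theorem 4.1.** *For every constant $\varepsilon>0$, there is a seeded $M$-bit RNN with keyword search and polynomial CoT that answers each instance of Index correctly with probability at least $A(\beta)-\varepsilon$.*

**Proof Sketch.** Cut the input into blocks of $k\approx M/\log q$ tokens. Suppose a prefix has been recovered. We choose a suffix of it that has a short description and no short period. Its occurrences are far apart, so searching reveals only $n^{1/2+o(1)}$ candidates for the next block. By checking several blocks together, about $\frac12\log n$ fingerprint bits per block identify the right candidate. Hence $M$ bits cover about $2Mk/\log n=\beta^2n$ tokens. The fingerprints are moved into the CoT before the search begins, so the same $M$ bits can then hold the keywords. See Appendix A.2. ∎

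When $\beta>1$, the whole input is recovered, and the consequence extends beyond Index.

**Theorem 4.2.** *Let $\beta>1$. For every polynomial-time problem on inputs $(x,i)$, there is a seeded $M$-bit RNN with keyword search and polynomial CoT that errs with probability at most $1/n$ on each input.*

### 4.2 Keyword Search Cannot Close the Gap Below the Threshold

**Theorem 4.3.** *There is a distribution of Index instances on which every $M$-bit RNN with keyword search, with any length of CoT, has accuracy at most $A(\beta)+o(1)$. This remains true if each search also reports the number of matches, the position of the first match, and the next $o(n)$ tokens after it.*

**Proof Sketch.** An RNN can issue at most $2^M$ patterns, so it cannot spell a random word $w$ carrying slightly more than $M$ bits. The input consists of short codewords separated by copies of $w$, after a header that lists every codeword. Any match involving a codeword is found first in the header. The sequence of codewords must therefore come from the state, at about $\frac12\log n$ bits each. We choose the code so that partial knowledge of a codeword gives almost no advantage in predicting its tokens. See Appendix A.3. ∎

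Since $\log M^*=(\frac12+o(1))\log n$, Theorems 4.2 and 4.3 place the longest input that $M$ bits can handle with vanishing error at
$$n=(1+o(1))\,\frac{M^2}{\log M\,\log q}.$$

Wen et al. ask for correctness on every input. Under that requirement, keyword search saves at most a constant factor.

**Proposition 4.4.** *An RNN with keyword search that answers every instance of Index correctly needs $\frac1{13}n\log q-O(\log n)$ bits of memory.*

See Appendix A.4 for the proof. These bounds concern recovering the order of the input. In contrast, the IsTree problem of Wen et al. needs only $O(\log n)$ bits with keyword search: the RNN tests each possible edge with the pattern $u\sim v$ and applies Lemma A.3.

## 5 Additional Memory Reduces the Number of Searches

The construction above recovers a long stretch of the input to answer one question. We now ask how few searches suffice, and we take $q=2$.

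### 5.1 Retrieval Guided by Earlier Occurrences

For a random input, the RNN can store an excerpt of $O(\log n)$ tokens every $L$ positions and extend it with $L$ searches. On repetitive inputs this fails, because an excerpt may have many continuations. We show that essentially the same cost is achievable on every input.

**Theorem 5.1.** *There is a constant $C$ such that for $C\sqrt n\log^2n\le M\le n$, some seeded $M$-bit RNN makes $O(n\log^5n/M)$ searches and, for every $x\in\{0,1\}^n$, answers a uniformly random index correctly with probability at least $0.95$.*

**Proof Sketch.** The RNN recovers a block of length $L=\tilde O(n/M)$ from left to right, using fingerprints to reject wrong continuations. A frequent prefix needs closely spaced fingerprints, which we cannot afford for each block. However, a frequent prefix is likely to have an earlier occurrence in a random sample of the input, and the block can point to the fingerprints of that occurrence. As a result, the RNN explores $\rho$ tokens without a check only at the first $O(L/\rho)$ occurrences of a prefix. Each branching in the trie of substrings then costs $O(L)$ searches per scale $\rho$, summed over all starting positions. There are at most $n$ branchings. See Appendix A.5. ∎

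### 5.2 The Tradeoff Is Tight up to Logarithmic Factors

**Theorem 5.2.** *For every $M\ge\log n$, there is a distribution of $x\in\{0,1\}^n$ with the following property. If an $M$-bit RNN makes at most $T$ searches and answers a uniformly random index correctly with probability at least $0.95$, then $M(T+1)=\Omega(n/\log n)$.*

**Proof Sketch.** The input contains a labeled bit sequence and its complement. A search can reveal whether neighboring bits agree, but not which of the two copies it has matched. Answering Index then requires the parity of a long prefix of these differences. See Appendix A.6. ∎

## 6 Conclusion and Discussion

Keyword search closes the representation gap between RNNs and Transformers at memory $\sqrt{\frac12n\log n\log q}$. The obstruction below this threshold is that every keyword must pass through the state. If the tool let the RNN extend a pending pattern after seeing its result, the RNN could start from $\texttt{<s>}$ and reread the input with logarithmic memory.

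Our results have several limitations. The constructions use general transition and output functions of polynomial circuit size, and we do not realize them as Linear RNNs. The degree of the polynomial CoT bound grows as the accuracy or memory approaches its optimal value. Theorem 5.1 counts searches rather than generated tokens and averages over the index, and we do not know whether its bound holds for every fixed index. Finally, we study representation power only, and leave open whether training finds such search strategies.

## References

- P. Bille, I. L. Gørtz, B. Sach, H. W. Vildhøj. Time–space trade-offs for longest common extensions. *J. Discrete Algorithms*, 2014.
- G. Fici, N. Prezza, R. Venturini. Adaptive learning of compressible strings. *Theoret. Comput. Sci.*, 2021. arXiv:2011.07143.
- A. Golynski. Optimal lower bounds for rank and select indexes. *Theoret. Comput. Sci.*, 2007.
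- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. arXiv:2402.01032, 2024.
- R. Karp, M. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 1987.
- A. Kozachinskiy, V. Opazo, F. Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
- E. Malach et al. To infinity and beyond: Tool-use unlocks length generalization in state space models. arXiv:2510.14826, 2025.
- S. Marcovich, E. Yaakobi. Reconstruction of strings from their substrings spectrum. *IEEE Trans. Inf. Theory*, 2021.
- S. Sen, A. Kasturi, E. Lumer, A. Gulati, V. K. Subbiah. Is grep all you need? How agent harnesses reshape agentic search. arXiv:2605.15184, 2026.
- S. Skiena, G. Sundaram. Reconstructing strings from substrings. *J. Comput. Biol.*, 1995.
- E. Ukkonen. Approximate string-matching with q-grams and maximal matches. *Theoret. Comput. Sci.*, 1992.
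- K. Wen, X. Dang, K. Lyu. RNNs are not Transformers (yet): The key bottleneck on in-context retrieval. arXiv:2402.18510, 2024.
- Z. Yang, T. Shi, J. Zhao. Forget freely, grep later: Lossless, index-free memory for long-horizon LLM agents. arXiv:2611.25123, 2026.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155, 2026.

## A Omitted Proofs

### A.1 Building Blocks

Fix an $M$-bit RNN. A word is *spellable* if it occurs within the first $n+1$ tokens of a pattern that the RNN can issue from some state.

**Lemma A.1.** *At most $2^M(n+1)$ words of any given length are spellable.*

*Proof.* The state after `<StartSearch>` determines the pattern. Each of these at most $2^M$ patterns contributes at most $n+1$ words of the given length. ∎

**Lemma A.2 (Separators).** *Let $w$ be unspellable, and suppose the searchable text is*
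$$H\,v_1\,w\,v_2\,w\cdots v_m\,w\,\tau .$$
*Here $H$ starts with $\texttt{<s>}$, ends with $w$ and contains an earlier copy of $w$. The $v_j$ are nonempty, and $\tau$ starts with the index token. Let $P$ be a pattern issued by the RNN.*

1. *An occurrence of $P$ that meets $v_j$ lies, together with the next token, inside the surrounding $wv_jw$.*
2. *If $P$ occurs in $H$, then $H$ and $P$ determine the result.*
3. *If $P$ occurs neither in $H$ nor in any $wv_jw$, then $w\tau$ and $P$ determine the result.*

*In particular, if every $wv_jw$ occurs in $H$, the final answer is determined by $w$, $H$, the index, and the state after reading $x$.*

*Proof.* The displayed copies of $w$, including the one that ends $H$, lie in the first $n+1$ tokens of the text. An occurrence of $P$ covering one of them would make $w$ spellable. This proves (1).

If the first occurrence of $P$ ended exactly at the end of $H$, then $P$ would be a suffix of $w$ and would also occur earlier. So the token after the first occurrence belongs to $H$, which proves (2).

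An occurrence that meets no $v_j$ lies in $H$, in a copy of $w$, or in the final $w\tau$. Since $H$ contains $w$, this and (1) prove (3). The last assertion follows by induction on the generated tokens. ∎

The next lemma adapts the idea of keeping a Turing machine's tape in the context (Wen et al., Theorem 5.4) to first-match search.

**Lemma A.3 (Simulation).** *Consider a deterministic algorithm with an input of at most $M'$ bits and running time $\mathrm{poly}(n)$. It may ask whether a string $P\in\Sigma^+$ of polynomial length occurs in $x$, specifying $P$ by a polynomial-time decodable description of at most $M'$ bits. An RNN with $M'+O(\log n)$ bits that holds the algorithm's input in its state can run it with keyword search and polynomial CoT.*

*Proof.* Implement the algorithm on a single-tape machine. Let $\gamma_{t,j}$ describe cell $j$ at time $t$, including the machine's state if the head is there. The RNN writes the computation row by row as notes
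$$\#\,t\,\#\,j\,\#\,\gamma_{t,j},$$
using only special tokens, with $t$ and $j$ in fixed-length binary. The pattern $\#t\#j\#$ matches only this note and returns $\gamma_{t,j}$.

The first row is written from the state, which frees the $M'$ bits. Each later entry depends on three entries of the previous row and is computed with $O(\log n)$ bits. When the machine asks about $P$, the RNN loads the description from the current row, generates $P$, and enters the outcome in the next row. Notes contain no token of $\Sigma$, so $P$ can match only inside $x$. ∎

The *fingerprint* of a string is its value in base $q$ modulo a prime $p$. It can be updated one token at a time.

**Lemma A.4 (Karp and Rabin, 1987).** *Let $p$ be a uniformly random prime at most $2^b$, with $b\ge5$. Two distinct strings of the same length, at most $n$, have equal fingerprints with probability at most $bn\log q/2^b$.*

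*Proof.* Their difference has at most $n\log q$ prime factors, and there are at least $2^b/b$ primes to choose from. ∎

### A.2 Proof of Theorems 4.1 and 4.2

Fix $0<\varepsilon<1/4$ and set
$$k=\Big\lfloor\frac{(1-\varepsilon)M}{\log q}\Big\rfloor,\quad g=\Big\lceil\frac{k}{\log n}\Big\rceil,\quad K=\Big\lceil\frac ng\Big\rceil,\quad d=\Big\lceil\frac8\varepsilon\Big\rceil,\quad b=\lceil d\log K+4\log n\rceil .$$
Both $k$ and $K$ are $n^{1/2+o(1)}$, so $b\le(1+\varepsilon+o(1))\frac d2\log n$. Let
$$n'=\min\{n,\lfloor(1-4\varepsilon)\beta^2n\rfloor\}.$$
The seed has $O(\log n)$ bits. It consists of a random prime $p\le2^b$, a random cyclic interval of $n'$ positions, and a random symbol, all uniform and independent.

**Reading.** The cyclic interval consists of at most two substrings of $x$. For each such substring $X$, the RNN stores:

- the longest prefix of $X$ that has a period at most $g$, together with the next token if there is one;
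- the fingerprints of consecutive *segments* of $dk$ tokens that cover the rest of $X$, the last of which may be shorter.

The first item is computed by keeping the first $g$ tokens and one flag for each possible period. It takes $O(g\log q+\log n)=o(M)$ bits. The fingerprints take at most
$$\Big(\frac{n'}{dk}+2\Big)b\le\Big(\frac{(1-4\varepsilon)(1+\varepsilon)}{1-\varepsilon}+o(1)\Big)M\le(1-2\varepsilon+o(1))M$$
bits. The RNN also stores $i$.

**Listing candidates.** If the first item covers $X$, there is nothing to recover. Otherwise it gives a prefix of $X$ with no period at most $g$. Every extension of this prefix has the same property.

For a string $Z$ with this property, define its *anchor* as its shortest suffix with no period at most $g$. Removing the anchor's first token leaves a string with a period at most $g$. The anchor therefore has a description of $O(g\log q+\log n)$ bits, however long it is. Its occurrences in $x$ are more than $g$ apart, so there are at most $K$ of them.

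Consequently, for each $k'\le k$, at most $K$ strings $v$ of length $k'$ follow the anchor somewhere in $x$. Extending one token at a time lists them with at most $qkK$ substring questions. Each question has a description of at most $k\log q+o(M)\le(1-\varepsilon+o(1))M$ bits.

Start with the recovered prefix $Z$ of $X$ and list the possible next $k$ tokens. Repeat for each resulting string $Zv$, for at most $d$ rounds, shortening the last round if necessary. This produces at most $K^d$ candidates for the next segment, and the true segment is among them. Select a candidate with the stored fingerprint.

**Correctness.** The list produced from each true prefix does not depend on $p$. By Lemma A.4, the probability that any of these lists has a false candidate with the stored fingerprint is at most
$$n\,K^d\cdot\frac{bn\log q}{2^b}\le\frac{b\log n}{n^2}\le\frac1n .$$
Outside this event, induction over the segments shows that the entire interval is recovered. Since $d$ is constant, recovery takes polynomial time, and Lemma A.3 implements it within $M$ bits.

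The RNN returns the recovered symbol if $i$ lies in the interval, and the random symbol otherwise. On every instance, its success probability is at least
$$\frac{n'}n\Big(1-\frac1n\Big)+\Big(1-\frac{n'}n\Big)\frac1q\ \ge\ A(\beta)-4\varepsilon-o(1).$$
Rescaling $\varepsilon$ proves Theorem 4.1.

If $\beta>1$, choose $\varepsilon$ so that $n'=n$. The simulated algorithm recovers $x$ and then runs the given polynomial-time algorithm. This proves Theorem 4.2. ∎

### A.3 Proof of Theorem 4.3

We may assume $\beta<1$. Set $\eta=1/\log n$, $\ell=B=\lceil\log^4n\rceil$, and
$$k=\Big\lceil\frac{M+3\log n}{\log q}\Big\rceil,\quad N=\Big\lfloor\frac{n-k}{k+\ell}\Big\rfloor,\quad D=\Big\lceil\frac N{\log n}\Big\rceil,\quad m=N-D.$$
By the choice of $M$,
$$m=(1+o(1))\frac{n\log q}{M}=(2+o(1))\frac{M}{\beta^2\log n},\qquad \log\frac DB=\Big(\frac12+o(1)\Big)\log n. \tag{1}$$

**The code.** Call two words in $\Sigma^\ell$ *close* if they agree in at least $(1/q+\eta)\ell$ positions. We need $u_1,\dots,u_D\in\Sigma^\ell$ such that every word is close to fewer than $B$ of them. The standard random construction of list-decodable codes provides these. For independent uniform codewords, Hoeffding's inequality and a union bound give failure probability at most
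$$q^\ell D^B e^{-2\eta^2\ell B}\le e^{2\ell\ln n-2\ell\log^2n}<1.$$
Fix such a code.

**The distribution.** Draw $w\in\Sigma^k$ and $z_1,\dots,z_m\in\{1,\dots,D\}$ uniformly and independently. Let
$$x=\mathrm{pad}\ \ w\,u_1\,w\cdots u_D\,w\ \ u_{z_1}\,w\cdots u_{z_m}\,w,$$
where the fixed padding brings the length to $n$. The index is uniform over the positions of the last $m$ codewords.

Fix an RNN. By Lemma A.1, $w$ is unspellable with probability $1-o(1)$, and we fix such a $w$. Apply Lemma A.2 with $H$ equal to everything before $u_{z_1}$. The answer depends only on the index and on the state $\sigma$ after $x$. Each state thus determines guesses $y_1^\sigma,\dots,y_m^\sigma\in\Sigma^\ell$ for the last $m$ codewords. We fill in missing answers arbitrarily, which can only increase accuracy.

**Counting close guesses.** For a fixed $\sigma$, the events that $y_j^\sigma$ is close to $u_{z_j}$ are independent, each with probability at most $B/D$. The probability that some state has at least $h$ close guesses is therefore at most $2^{M+m}(B/D)^h$. This is at most $1/n$ for
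$$h=\Big\lceil\frac{M+m+\log n}{\log(D/B)}\Big\rceil=(\beta^2+o(1))\,m,$$
where we used (1). Hence the accuracy is at most
$$\frac hm+\Big(1-\frac hm\Big)\Big(\frac1q+\eta\Big)+o(1)=A(\beta)+o(1).$$

**The stronger tool.** Suppose the tool returns $t=o(n)$ tokens. Fix the first $\lceil t/k\rceil=o(m)$ of the $z_j$ to be 1, and draw the index from the remaining codewords. The first match lies in $H$ or in the final $w\tau$. In both cases its position and the next $t$ tokens do not depend on the remaining $z_j$.

By Lemma A.2(1), the number of matches depends on $z$ only through its histogram. Include the histogram in $\sigma$. This adds $D\log(n+1)=o(M)$ bits to the union bound and leaves the estimate of $h$ unchanged. ∎

### A.4 Proof of Proposition 4.4

Let the RNN have $M$ bits. Put $k=\lceil(M+\log(n+2))/\log q\rceil$ and $\ell=\lceil(3M+1)/\log q\rceil$, and suppose $4k+3\ell\le n$. Lemma A.1 gives an unspellable $w\in\Sigma^k$. Fix a padding of length $n-4k-3\ell$, and let $\sigma_0$ be the state after $\texttt{<s>}\,\mathrm{pad}\,w$.

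For $u\in\Sigma^\ell$, record the states reached from $\sigma_0$ after one, two and three copies of $uw$. Since $q^\ell>2^{3M}$, two words $u\ne v$ give the same triple $(\sigma_1,\sigma_2,\sigma_3)$. Both $uw$ and $vw$ then take $\sigma_{t-1}$ to $\sigma_t$ for $t=1,2,3$. The strings
$$\mathrm{pad}\ w\,u\,w\,v\,w\,u\,w\qquad\text{and}\qquad\mathrm{pad}\ w\,u\,w\,v\,w\,v\,w$$
therefore lead to the same state. By Lemma A.2 with $H=\texttt{<s>}\,\mathrm{pad}\,wuwvw$, they receive the same answer at every index, although they differ. Hence $4k+3\ell>n$, which gives the bound. ∎

### A.5 Proof of Theorem 5.1

Let $L$ be the least power of two that is at least $C_1n\log^4n/M$, for a large constant $C_1$. Throughout, $\rho$ and $\lambda$ are powers of two with $1\le\rho\le\lambda\le L$.

Fingerprints use a random prime at most $2^b$, where $b=\lceil6\log n\rceil$. There are at most $n^3$ pairs of substrings of $x$ of equal length. By Lemma A.4, with probability $1-o(1)$ no two distinct ones collide. We assume this below.

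**Tables.** For each pair $(\rho,\lambda)$ and each integer $0\le h<n/\lambda$, the seed independently selects the window $[h\lambda,(h+2)\lambda)$ for $\rho$ with probability $\min\{1,8\rho\ln n/L\}$. A *$\rho$-piece* is a substring $x[t\rho,(t+1)\rho)$ with $t$ an integer. While reading, the RNN enters in its *$\rho$-table* the position and fingerprint of every $\rho$-piece inside a window selected for $\rho$.

Each pair $(\rho,\lambda)$ contributes $O(n\log n/L)$ entries in expectation. The tables and the list of windows thus take $O(n\log^4n/L)$ bits in expectation. If the seed calls for more than 100 times this bound, the RNN gives up. This has probability at most $0.01$, and we analyze the procedure without this cutoff.

**Lemma A.5.** *With probability at least $1-1/n$, the following holds for every $\rho$ and every nonempty string $U$ with $|U|\le L$, smallest period $\pi\ge\rho$, and at least $L/\rho$ occurrences in $x$. One of the first $L/\rho$ occurrences has its first $\pi$ tokens inside a window selected for $\rho$.*

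*Proof.* Choose $\lambda$ with $\lambda/2<\pi\le\lambda$. Occurrences are at least $\pi$ apart, so at most two start in any interval $[h\lambda,(h+1)\lambda)$. The first $\pi$ tokens of such an occurrence lie in the window with index $h$. There are thus at least $L/(2\rho)$ suitable windows, and all are missed with probability at most $e^{-4\ln n}$. There are at most $n^3$ pairs $(U,\rho)$. ∎

We also assume this event from now on.

**Records.** The seed contains a uniform shift $\theta\in\{0,\dots,L-1\}$. The RNN cuts $x$ at the positions congruent to $\theta$ modulo $L$ and stores the at most two incomplete blocks verbatim. It buffers each complete block $Y=x[j,j+L)$. When the block ends, it stores the following for every $\rho$.

1. The largest $e\le L$ such that, for some $0\le a<\rho$, the string $Y[a,e)$ equals a run of zero or more consecutive $\rho$-pieces currently in the table. Equality is tested by fingerprints. It also stores $a$ and the position of the run.
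2. The length $E=E_\rho$ of the longest prefix of $Y$ with a period at most $e+\rho$, together with that period.
3. The fingerprints of $Y[0,a)$, $Y[e,e+\rho)$, $Y[E,E+\rho)$ and $Y[E+\rho,E+2\rho)$, truncated at $L$.

This takes $O(\log^2n)$ bits per block. Given $j$, the record does not depend on $\theta$.

**Lemma A.6.** *If a prefix $U$ of $Y$ has at least $L/\rho$ occurrences starting before $j$, then $|U|\le E_\rho$.*

*Proof.* It suffices to show that the smallest period $\pi$ of a nonempty such $U$ is at most $e+\rho$. This is clear if $\pi<\rho$. Otherwise, Lemma A.5 gives an occurrence at $j'<j$ with $[j',j'+\pi)$ inside a selected window. The $\rho$-pieces within this interval are in the table when $Y$ ends. They match $Y[a',e')$ for some $a'<\rho$ and $e'>\pi-\rho$. By maximality, $e\ge e'>\pi-\rho$. ∎

**Recovery.** The RNN recovers the block $Y$ containing $i$ by growing a known prefix. Suppose it knows $Y[0,s)$ and has the fingerprint of $Y[s_1,s_2)$, where $s_1\le s<s_2$. A *step* enumerates, depth first, the substrings of $x$ of length $s_2$ that begin with $Y[0,s)$. It keeps the one whose part $[s_1,s_2)$ has the given fingerprint. This is $Y[0,s_2)$, and the step needs $O(L)$ bits of working memory.

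Recovery runs in phases $\rho=1,2,4,\dots,L$. Skipping anything already known, phase $\rho$ does the following:

- It takes steps through $Y[0,a)$, the pieces of the stored run, and $Y[e,e+\rho)$.
- It extends the prefix to length $E_\rho$ using the stored period.
- It takes steps through the last two fingerprinted intervals.

Each step advances by at most $\rho$ tokens. After the phase, the known prefix has length at least $\min\{L,E_\rho+2\rho\}$. In particular, the last phase ends with $Y$ known.

**Number of searches.** Extend $x$ to the right by a new symbol, repeated indefinitely. Let $\mathcal S_t$ be the set of substrings of length $t$ that start at positions $0,\dots,n-1$. Fix $\rho\ge2$. For $U\in\mathcal S_t$, let $\mathrm{ext}(U)\ge1$ be the number of members of $\mathcal S_{t+2\rho}$ that begin with $U$. Since $|\mathcal S_t|\le n$, telescoping over $t=0,\rho,\dots,L-\rho$ gives
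$$\sum_t\sum_{U\in\mathcal S_t}(\mathrm{ext}(U)-1)=\sum_t\big(|\mathcal S_{t+2\rho}|-|\mathcal S_t|\big)\le2n. \tag{2}$$

Charge a step of phase $\rho$ that starts at length $s$ to the string $U=Y[0,\rho\lfloor s/\rho\rfloor)$. We use three facts.

- *The step makes at most $2\rho\,\mathrm{ext}(U)$ searches.* It expands strings of at most $\rho$ different lengths, all below $|U|+2\rho$. There are at most $\mathrm{ext}(U)$ strings of each length, and each costs two searches.
- *One block charges at most three steps of the phase to $U$.* Apart from the first step, the starting lengths lie in $a+\rho\mathbb Z$ or in $E_\rho+\rho\mathbb Z$.
- *At most $2L/\rho$ starting positions $j$ charge $U$.* The previous phase guarantees $s\ge E_{\rho/2}+\rho$, so $|U|>E_{\rho/2}$. By Lemma A.6, fewer than $2L/\rho$ occurrences of $U$ start before $j$.

Each block charges at most $L/\rho$ strings. Writing $\mathrm{ext}(U)=1+(\mathrm{ext}(U)-1)$ and using (2), the cost of phase $\rho$ summed over all $0\le j\le n-L$ is at most
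$$6\rho\cdot\frac L\rho\cdot n+6\rho\cdot\frac{2L}\rho\cdot2n=30Ln .$$
Phase 1 costs at most $2L$ searches per block and satisfies the same bound.

Over uniform $\theta$ and $i$, each such $j$ is the start of the block containing $i$ with probability $\frac1L\cdot\frac Ln=\frac1n$. The expected number of searches is therefore at most $30L(\log L+1)$. The RNN gives up after 100 times this number, which is $O(n\log^5n/M)$. Its total failure probability is at most $0.02+o(1)$.

The memory used is $O(n\log^4n/L+L)=O(M/C_1+C_1M/C^2)$. This is at most $M$ if we choose first $C_1$ and then $C$ large enough. ∎

### A.6 Proof of Theorem 5.2

Let $b=\lceil\log n\rceil$, $m_0=\lfloor n/(90b)\rfloor$ and $r=100M$. We assume $101r(T+1)\le m_0$ and show that the error exceeds $0.05$. Let $m$ be the largest multiple of $r$ not exceeding $m_0$. Then $m\ge0.99m_0$ and $r(T+1)\le m/100$.

**The distribution.** To *double* a binary string is to repeat each of its bits twice. Let the label $\Lambda_t$ be $010$ followed by the doubled $b$-bit expansion of $t$. For $a\in\{0,1\}^m$, define
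$$\Theta(a)=\Lambda_1\,a_1^{20b}\,\Lambda_2\,a_2^{20b}\cdots\Lambda_m\,a_m^{20b},$$
and call the run $a_t^{20b}$ the $t$-th *payload*. Let $w$ be the double of a uniform string of $M+3b$ bits. Draw $a$ uniformly, let $\bar a$ be its complement, and put
$$x=\mathrm{pad}\ w\,\Theta(0^m)\,w\,\Theta(1^m)\,w\ \Theta(a)\,w\,\Theta(\bar a)\,w.$$
The length without padding is $4m(22b+3)+10(M+3b)\le n$.

By Lemma A.1, $w$ is unspellable with probability $1-o(1)$. Fix such a $w$, and let $H$ be everything before $\Theta(a)$. With $a_0=0$, the differences $\delta_t=a_{t-1}\oplus a_t$ are independent fair bits.

**Answering a search from the differences.** By Lemma A.2, only patterns $P$ that are absent from $H$ need attention, and it suffices to determine their occurrences in $w\Theta(a)w$ and $w\Theta(\bar a)w$.

An occurrence there that meets at most one payload would also appear in $H$. So any occurrence meets two payloads and contains a whole label. In these two strings, $010$ occurs only at the start of a label, because every other run of ones has even length. The first $010$ in $P$ and the following $2b$ bits therefore fix the alignment of $P$.

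Knowing $P$ and $w$, we can thus either rule out an occurrence or read off the values $c_s,\dots,c_e$ that $P$ requires of payloads $s,\dots,e$. In the second case, $P$ occurs in one of the two strings if and only if
$$\delta_t=c_{t-1}\oplus c_t\qquad\text{for all }s<t\le e,$$
and it then occurs there exactly once. The next token is either known from $P$ and $w$ or equal to $c_e\oplus\delta_{e+1}$.

We answer the search by checking these equations in order and stopping at the first mismatch. A difference is *probed* the first time its value is needed. At most one further probe supplies the next token.

**A group of indices.** Put $\Delta=m/r$. Choose $t_0\in\{1,\dots,\Delta\}$ and an offset within a payload. The corresponding *group* consists of the $r$ positions at that offset in payloads $t_0,t_0+\Delta,\dots,t_0+(r-1)\Delta$ of $\Theta(a)$.

Fix a group and a state $\sigma$. Run the RNN from $\sigma$ on each index of the group, answering its searches as above. If a run attempts more than $T$ searches or gives no binary answer, take its answer to be 0. This defines a decision tree that probes $\delta$ and outputs $r$ guesses.

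The tree makes at most $rT\le0.01m$ probes for next tokens, and it meets at most $0.01m$ mismatches. Each other probe is a mismatch with probability $1/2$, conditionally on the past. By Hoeffding's inequality, the probability of more than $0.1m$ probes is at most
$$\Pr\big[\mathrm{Bin}(\lceil0.09m\rceil,\tfrac12)\le0.01m\big]\le e^{-m/50}\le e^{-2M}.$$

Condition on a leaf reached with at most $0.1m$ probes. The unprobed differences remain independent fair bits. Consecutive members of the group delimit $r-1$ disjoint intervals of $\Delta$ differences, and at most $0.1r$ of these are fully probed. At least $0.89r$ intervals thus contain an unprobed difference. The values of $a$ at their right ends are independent fair bits, while the guesses are fixed. The probability of fewer than $r/3$ errors is therefore at most
$$\Pr\big[\mathrm{Bin}(0.89r,\tfrac12)<r/3\big]\le e^{-r/50}=e^{-2M}.$$

Now take a union bound over $\sigma$. With probability at least $1-2^{M+1}e^{-2M}=1-o(1)$, every state, including the one actually reached after $x$, errs on at least a third of the group.

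The groups partition the payload positions of $\Theta(a)$, of which there are $20bm\ge0.21n$. By linearity of expectation, the error on a uniform index is at least $0.07-o(1)>0.05$. Accuracy $0.95$ therefore forces $10100\,M(T+1)>m_0$, and so $M(T+1)=\Omega(n/\log n)$. ∎
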